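# THE CRITICAL BANDWIDTH OF A NONLINEAR SAMPLING PROBLEM WITH SPARSITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the nonlinear sampling problem used as a test case by Teschke and Borries, and by Han, Jia, Song and Wang, is uniquely solvable up to sign. A real signal of bandwidth $\sigma$, with sinc coefficients $x_k$, passes through the map $u\mapsto\sqrt{u^2+\varepsilon^2}$, $\varepsilon>0$, and then through an ideal low-pass filter of bandwidth $\tau$. For a continuous, concave, nondecreasing weight $w$ with $w(0)=0$, we prove that the data distinguish the signals in the ball $\sum|x_k|e^{w(|k|)}\le R$ up to sign if and only if $\tau\ge2\sigma$ or $\int_1^\infty w(t)t^{-2}dt=\infty$. Thus an ordinary $\ell_1$ constraint saves no bandwidth, while finite expansions are distinguished from one another by every filter. We also treat locally bounded nonlinearities that are nonzero and linear on each side of the origin near it. The critical ratio $\tau/\sigma$ for recovering the transformed signal is then $1$, $2$ or $3$, depending only on the two slopes.

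## 1. Introduction

We consider the recovery of a real bandlimited signal $f$ from the equation
$$S(M\circ f)=y,\tag{1}$$
where $M:\mathbb R\to\mathbb R$ is a memoryless nonlinearity and $S$ filters and then samples. An instance of (1) is the test problem for the projection methods of Teschke and Borries [13] and of Han, Jia, Song and Wang [5, Section 4]. Fix bandwidths $\sigma,\tau>0$ and grid sizes $0<T\le\pi/\sigma$, $0<T'\le\pi/\tau$. With $\operatorname{sinc}u=(\sin u)/u$, put
$$f_x(t)=\sum_{k\in\mathbb Z}x_k\operatorname{sinc}\sigma(t-kT),\qquad M_\varepsilon(u)=\sqrt{u^2+\varepsilon^2}-\varepsilon,\quad\varepsilon>0,$$
and let $P_\tau$ be the ideal low-pass filter with band $[-\tau,\tau]$. Up to normalization and a known additive constant, the operator of the test problem is
$$F(x)=\Big(\sqrt{T'}\,\big(P_\tau M_\varepsilon(f_x)\big)(nT')\Big)_{n\in\mathbb Z}.\tag{2}$$
The model solved in [5, 13], with truncated index sets, is
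$$\min_{x\in B_R}\|F(x)-y\|^2,\qquad B_R=\{x:\|x\|_1\le R\}.\tag{3}$$
Those papers study the convergence of iterations for (3). We ask whether the data determine the signal at all. How wide must the filter be, and does the sparsity constraint allow a narrower one?

For a strictly monotone $M$, a classical argument of Beurling shows that $\tau=\sigma$ suffices, and Landau and Miranker [8] gave a reconstruction method. Dvorkind, Eldar and Matusiak [3] developed a theory for invertible nonlinearities and more general sampling spaces. These results do not apply to (2), because $M_\varepsilon$ is even.

Non-invertible nonlinearities have been studied for point samples without a filter. Thakur [14] proved that samples of $|f|$ at more than twice the Nyquist rate determine $f$ up to sign; see also [1]. For modulo folding and related maps, any rate above the Nyquist rate suffices [2, 11]. In these models each sample gives the value of $M\circ f$ at a point. In (2) no such value is observed, since $M_\varepsilon(f)$ is in general not bandlimited.

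In this paper, we answer the question for a whole scale of constraints. Call $w:[0,\infty)\to[0,\infty)$ a *weight* if it is continuous, concave and nondecreasing, with $w(0)=0$. Set
$$B_{R,w}=\Big\{x:\sum_k|x_k|e^{w(|k|)}\le R\Big\},\qquad J(w)=\int_1^\infty\frac{w(t)}{t^2}\,dt.\tag{4}$$
We prove that $F$ distinguishes the signals of $B_{R,w}$ up to sign if and only if $\tau\ge2\sigma$ or $J(w)=\infty$. So a weight either leaves the critical bandwidth at $2\sigma$ or lowers it to zero. The ball $B_R$, which has $w=0$, belongs to the first case, and finite expansions belong to the second.

We then ask where the factor two comes from. Let $M$ be any locally bounded Borel function which, near the origin, equals $\alpha u$ for $u\ge0$ and $\beta|u|$ for $u\le0$, with $(\alpha,\beta)\neq(0,0)$. We show that the critical ratio $\tau/\sigma$ for recovering $M\circ f$ is $1$ if $\alpha\beta\le0$, is $2$ if $\alpha=\beta$, and is $3$ otherwise. In particular, an arbitrarily small imbalance in a full-wave rectifier raises the ratio from $2$ to $3$. As far as we know, both characterizations are new.

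Section 2 collects the tools. Section 3 proves the criterion for $F$, Section 4 treats other nonlinearities, and Section 5 concludes.

## 2. Preliminaries

We write $\hat h(\xi)=\int h(t)e^{-i\xi t}dt$ and call the support of $\hat h$ the spectrum of $h$. The space $PW_\sigma$ consists of the real functions in $L^2(\mathbb R)$ with spectrum in $[-\sigma,\sigma]$. Its elements are entire of exponential type at most $\sigma$, and they tend to zero along $\mathbb R$. All coefficient sequences are real.

By the sampling theorem, every $f\in PW_\sigma$ equals $f_x$ with
$$x_k=(\sigma T/\pi)f(kT),\tag{5}$$
and
$$\|F(x)-F(x')\|=\|P_\tau(M_\varepsilon(f_x)-M_\varepsilon(f_{x'}))\|_2.\tag{6}$$
The triangle inequality gives
$$\|f_x\|_\infty\le\|x\|_1,\qquad\|f_x\|_2\le\sqrt{\pi/\sigma}\,\|x\|_1.\tag{7}$$
Every weight is subadditive. If $J(w)<\infty$, then $w(t)/t\le\int_t^\infty w(s)s^{-2}ds\to0$ as $t\to\infty$.

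The first lemma is Ingham's construction [6].

**Lemma 2.1.** *Let $W$ be a weight with $W(t)\ge2\log(1+t)$ and $J(W)<\infty$, and let $\eta>0$. There is a continuous $\chi\ge0$ with spectrum in $[-\eta,\eta]$ such that $\chi(0)>0$, $\int\chi=1$ and $\chi(t)\le Ce^{-4W(|t|)}$.*

*Proof.* Let $N_j$ be the least number with $W(N_j)=j$. Then $\sum_{j\ge1}1/N_j\le\int_{N_1}^\infty W(t)t^{-2}dt<\infty$. Choose $j_0$ with $4e\sum_{j\ge j_0}1/N_j\le\eta$, and put $\chi_0(t)=\prod_{j\ge j_0}\operatorname{sinc}(et/N_j)$. Its spectrum lies in $[-\eta/4,\eta/4]$. Each factor with $N_j\le|t|$ has modulus at most $1/e$, so $|\chi_0(t)|\le e^{j_0-W(|t|)}$. Take $\chi=\chi_0^4/\int\chi_0^4$. $\square$

The next lemma is a version of Beurling's quasianalyticity theorem [7, Chapter VII]. We prove the form that we need.

**Lemma 2.2.** *Let $w$ be a weight with $J(w)=\infty$, let $L>0$, and let $\varphi$ be a function on $(0,\ell)$. Suppose that for each real $N\ge1$ there is $\varphi_N$, holomorphic in the strip $0<\operatorname{Re}\zeta<\ell$, with*
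$$|\varphi_N(\zeta)|\le e^{LN|\operatorname{Im}\zeta|}\ \text{ in the strip},\qquad|\varphi-\varphi_N|\le e^{-w(N)}\ \text{ on }(0,\ell).$$
*If $\varphi$ vanishes on $(0,c]$ for some $c\in(0,\ell)$, then it vanishes on $(0,\ell)$.*

*Proof.* The weight is unbounded. For large $j\ge3$, let $N_j\geq1$ be the least number with $w(N_j)=2^j$. Since $\int_{N_j}^{N_{j+1}}w(t)t^{-2}dt\le2^{j+1}/N_j$, we have $\sum2^j/N_j=\infty$. Fix $c'\in(c,\ell)$ and put
$$r_j=\min\Big\{\frac c2,\ \frac{\ell-c'}2,\ \frac{2^j}{LN_j}\Big\},$$
so that $\sum r_j=\infty$. In the unit disc slit along $[-1,0]$, the harmonic measure of the slit tends to one at the origin. Hence it is at least $7/8$ on $(0,\theta]$ for an absolute constant $\theta\in(0,1)$.

We claim that, for $d\in[c,c']$,
$$|\varphi|\le e^{-2^j}\text{ on }(0,d]\quad\Longrightarrow\quad|\varphi|\le e^{-2^{j-1}}\text{ on }(0,d+\theta r_j].\tag{8}$$
Indeed, $|\varphi_{N_j}|\le2e^{-2^j}$ on $[d-r_j,d]$, and $|\varphi_{N_j}|\le e^{2^j}$ on the disc $|\zeta-d|\le r_j$. The two-constants theorem gives $|\varphi_{N_j}|\le2e^{-(3/4)2^j}$ on $(d,d+\theta r_j]$. There we obtain $|\varphi|\le3e^{-(3/4)2^j}\le e^{-2^{j-1}}$, which proves (8).

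Given a large $m$, choose $n>m$ with $\theta\sum_{j=m+1}^nr_j>c'-c$. Start from $d=c$ and apply (8) for $j=n,n-1,\dots$, until the interval contains $(0,c']$. This happens at some $j\ge m+1$, so $|\varphi|\le e^{-2^m}$ on $(0,c']$. Let $m\to\infty$, and then $c'\to\ell$. $\square$

The following two results are needed only in Section 4.

**Lemma 2.3.**

1. *Let $h$ be a bounded real measurable function, not zero almost everywhere, with $\hat h=0$ on $(-\tau,\tau)$. If $s(r)$ is its number of sign changes on $[0,r]$, then $\liminf_{r\to\infty}s(r)/r\ge\tau/\pi$.*
2. *A nonzero entire function of exponential type at most $b$, bounded on $\mathbb R$, has at most $(b/\pi+o(1))r$ zeros in $[0,r]$.*

*Proof.* The first assertion was conjectured by Logan [10] and proved by Eremenko and Novikov [4, Theorem 1]. The second is contained in the Cartwright–Levinson theorem [9, Lecture 17]. $\square$

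## 3. The sampling operator and its injectivity

In this section, we treat wide filters first and then the two possibilities for narrow filters. Throughout, $\varepsilon>0$ and $R>0$ are fixed.

### 3.1. Wide filters

Here Beurling's argument applies once $f$ is replaced by $f^2$.

**Lemma 3.1.** *If $\tau\ge2\sigma$ and $x,x'\in B_R$, then*
$$\|f_x^2-f_{x'}^2\|_2\le2\sqrt{R^2+\varepsilon^2}\,\|F(x)-F(x')\|.\tag{9}$$
*In particular, $F(x)=F(x')$ implies $f_x=\pm f_{x'}$.*

*Proof.* Write $f=f_x$, $g=f_{x'}$, and
$$H=M_\varepsilon(f)-M_\varepsilon(g)=\frac{f^2-g^2}{\sqrt{f^2+\varepsilon^2}+\sqrt{g^2+\varepsilon^2}}.\tag{10}$$
Since $f^2-g^2\in PW_{2\sigma}\subset PW_\tau$, the bound (7) gives
$$\frac{\|f^2-g^2\|_2^2}{2\sqrt{R^2+\varepsilon^2}}\le\langle H,f^2-g^2\rangle=\langle P_\tau H,f^2-g^2\rangle.$$
Now (9) follows from the Cauchy–Schwarz inequality and (6). If $f^2=g^2$, one of the entire functions $f-g$, $f+g$ vanishes identically. $\square$

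### 3.2. Uniqueness for narrow filters

For a finite expansion, the Fourier transform of $M_\varepsilon(f_x)$ is analytic between $0$ and $2\sigma$. We need this with constants independent of the length of the expansion.

**Lemma 3.2.** *Let $x\in B_R$ be supported in $|k|\le N$, and put $h=M_\varepsilon(f_x)$ and $b=2R/(\sigma\varepsilon)$. The restriction of $\hat h$ to $(0,2\sigma)$ extends holomorphically to the strip $0<\operatorname{Re}\zeta<2\sigma$, where it satisfies*
$$|\hat h(\zeta)|\le\Big(\frac{\pi R^2}{2\varepsilon\sigma}+\frac{\pi R}\sigma\Big)e^{(NT+b)|\operatorname{Im}\zeta|}.\tag{11}$$

*Proof.* Put $A=NT+b$, and let $d(t)$ be the distance from $t\in\mathbb C$ to $[-NT,NT]$. We have $f_x=pe^{i\sigma t}+qe^{-i\sigma t}$, where
$$p(t)=\sum_k\frac{x_ke^{-i\sigma kT}}{2i\sigma(t-kT)},\qquad q(t)=-\sum_k\frac{x_ke^{i\sigma kT}}{2i\sigma(t-kT)}.$$
For $|\operatorname{Re}t|\ge A$, these satisfy $|p|+|q|\le R/(\sigma d(t))\le\varepsilon/2$.

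The Taylor series $M_\varepsilon(u)=\sum_{n\ge1}c_nu^{2n}$ has
$$\sum_n|c_n|\rho^{2n}=\varepsilon-\sqrt{\varepsilon^2-\rho^2}\le\rho^2/\varepsilon\qquad(0\le\rho<\varepsilon).$$
Expanding each power of $f_x$, we obtain for real $|t|\ge A$
$$h(t)=\sum_{j\in\mathbb Z}h_j(t)e^{2ij\sigma t},\qquad h_j=\sum_{n\ge\max(1,|j|)}c_n\binom{2n}{n+j}p^{n+j}q^{n-j}.$$
The $h_j$ are holomorphic near the half-planes $|\operatorname{Re}t|\ge A$. On these half-planes the series converge absolutely and uniformly, and
$$\sum_j|h_j(t)|\le\frac{R^2}{\varepsilon\sigma^2d(t)^2}.\tag{12}$$

Let $h_+$ be the sum of the terms $h_je^{2ij\sigma t}$ with $j\ge1$, and $h_-$ the sum of those with $j\le0$. Take $\xi\in(0,2\sigma)$. The right side of (12) bounds $|h_+(t)e^{-i\xi t}|$ for $\operatorname{Im}t\ge0$, and it bounds $|h_-(t)e^{-i\xi t}|$ for $\operatorname{Im}t\le0$. By Cauchy's theorem we may therefore turn the two tails of the Fourier integral upwards for $h_+$ and downwards for $h_-$. Thus $\hat h(\xi)$ is the integral over $[-A,A]$ plus four integrals over the rays $\pm A\pm i[0,\infty)$.

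Now replace $\xi$ by $\zeta$ in the strip. On each ray, with $s=|\operatorname{Im}t|$, the integrand has modulus at most
$$e^{A|\operatorname{Im}\zeta|}\frac{R^2}{\varepsilon\sigma^2(b^2+s^2)}.$$
Each of the four integrals is therefore holomorphic and bounded by $e^{A|\operatorname{Im}\zeta|}\pi R/(4\sigma)$. The integral over $[-A,A]$ is entire and bounded by $e^{A|\operatorname{Im}\zeta|}\|h\|_1$. Finally, $\|h\|_1\le\|f_x\|_2^2/(2\varepsilon)\le\pi R^2/(2\varepsilon\sigma)$. $\square$

**Lemma 3.3.** *Let $w$ be a weight with $J(w)=\infty$, and let $\tau>0$ be arbitrary. If $x,x'\in B_{R,w}$ and $F(x)=F(x')$, then $f_x=\pm f_{x'}$.*

*Proof.* By Lemma 3.1 we may assume $\tau<2\sigma$. Let $x^N$ be the truncation of $x$ to $|k|\le N$, so that $\|x-x^N\|_1\le Re^{-w(N)}$. From (7) and (10),
$$\|M_\varepsilon(f_x)-M_\varepsilon(f_{x^N})\|_1\le\frac1{2\varepsilon}\|f_x-f_{x^N}\|_2\|f_x+f_{x^N}\|_2\le\frac{\pi R^2}{\varepsilon\sigma}e^{-w(N)}.$$
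The same holds for $x'$. Let $H=M_\varepsilon(f_x)-M_\varepsilon(f_{x'})$, and let $H_N$ be the corresponding difference for the truncations. Then $\hat H$ is continuous and vanishes on $[-\tau,\tau]$.

By the last estimate and (11), there is a constant $C$, independent of $N$, such that $\varphi=\hat H/C$ and $\varphi_N=\hat H_N/C$ satisfy Lemma 2.2 with $\ell=2\sigma$ and $L=T+b$. Hence $\hat H=0$ on $(0,2\sigma)$. As $H$ is real, $P_{2\sigma}H=0$, and the proof of Lemma 3.1 gives $f_x=\pm f_{x'}$. $\square$

### 3.3. Nonuniqueness for narrow filters

If $a$ has small bandwidth and $\omega$ is close to $\sigma$, the squares of $a\cos\omega t$ and $a\sin\omega t$ differ only near the frequencies $\pm2\omega$. The higher powers in $M_\varepsilon$ spoil this, and we correct the pair by a fixed point argument. Since the pair decays, the correction is made in a weighted space.

**Lemma 3.4.** *Let $\tau<2\sigma$, and let $w$ be a weight with $J(w)<\infty$. Let $M$ be $C^2$ near $0$, with $M(0)=M'(0)=0\ne M''(0)$. Then there are $x,x'\in B_{R,w}$ with*
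$$P_\tau M(f_x)=P_\tau M(f_{x'}),\qquad M(f_x(0))\ne M(f_{x'}(0)).$$

*Proof.* Put $\eta=(2\sigma-\tau)/4$, $\omega=\sigma-\eta$ and $W(t)=w(t/T)+2\log(1+t)$. Take $\chi$ from Lemma 2.1.

*Step 1: the kernel.* With $\lambda=2\sigma-2\eta$, define
$$K_+(t)=\frac{\chi(t)}{\pi\chi(0)}\int_0^\lambda e^{i\xi t}d\xi,\qquad K(t)=\operatorname{Re}K_+(t)=\frac{\chi(t)}{\chi(0)}\frac{\sin\lambda t}{\pi t}.$$
The spectrum of $K_+$ lies in $[-\eta,2\sigma-\eta]$. We have $\hat K(\xi)=1$ for $|\xi|\le\lambda-\eta$, and hence on $[-\tau,\tau]$. Moreover, $\int|K_+(t)|e^{3W(|t|)}dt<\infty$. Put $C_1=\int|K_+(t)|e^{W(|t|)}dt$.

*Step 2: the envelope.* For $\mu>0$ let $W_\mu(t)=\min\{\mu t,W(t)\}$ and $a=\chi*e^{-W_\mu(|\cdot|)}$. Then $0<a\le1$, and $a$ has spectrum in $[-\eta,\eta]$. Since $W_\mu$ is a weight and $W-W_\mu$ is bounded,
$$e^{-W_\mu(|s|)}\le\frac{a(t-s)}{a(t)}\le e^{W_\mu(|s|)},\qquad a(t)\le C_\mu e^{-W(|t|)}.\tag{13}$$

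Let $X$ be the Banach space of real continuous functions $v$ with norm $\|v\|_X=\sup|v|/a^2<\infty$. Define
$$Ev=a\,\big(K*(v/a)\big)-K*v.$$
Then $(Ev)(t)=\int K(s)v(t-s)\big(a(t)/a(t-s)-1\big)ds$, so (13) gives
$$\|E\|_{X\to X}\le\int|K(s)|e^{2W(|s|)}\big(e^{W_\mu(|s|)}-1\big)ds.$$
By dominated convergence this tends to zero with $\mu$. Fix $\mu$ so that $\|E\|\le1/4$.

*Step 3: the signals.* For $v\in X$ and a small $\rho>0$, set
$$z_v=e^{-i\omega t}\big(K_+*(v/a)\big),\qquad f+ig=\rho\,(ae^{i\omega t}+z_v),$$
with $f,g$ real. Both $ae^{i\omega t}$ and $z_v$ have spectrum in $[-\sigma,\sigma]$, so $f,g\in PW_\sigma$. By (13),
$$|z_v|\le C_1\|v\|_X\,a.\tag{14}$$

Write $M(u)=c\,(u^2+r(u))$ with $c=M''(0)/2$. Then $r(0)=0$, and $e_\rho=\sup_{0<|u|\le2\rho}|r'(u)/u|$ tends to zero with $\rho$. Using $f^2-g^2=\operatorname{Re}(f+ig)^2$, we find
$$\frac{M(f)-M(g)}{c\rho^2}=a^2\cos2\omega t+2(K*v-v)+2\big(v+Ev+G(v)\big),\tag{15}$$
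where
$$G(v)=\frac12\operatorname{Re}z_v^2+\frac{r(f)-r(g)}{2\rho^2}.$$
The filter $P_\tau$ annihilates the first term of (15), because $2\omega-2\eta=\tau$. It annihilates the second by Step 1. It remains to solve $v=-Ev-G(v)$.

*Step 4: the fixed point.* Choose $\delta>0$ with $C_1\delta\le1/4$ and $C_1^2\delta\le1/4$. On the ball $\|v\|_X\le\delta$ we have $f^2+g^2\le4\rho^2a^2$. Together with (14), this gives
$$\|G(v)\|_X\le\frac\delta8+e_\rho,\qquad\|G(v)-G(v')\|_X\le\Big(\frac14+2C_1e_\rho\Big)\|v-v'\|_X.$$
For all small $\rho$, the map $-E-G$ is therefore a contraction of this ball into itself. Its fixed point yields $P_\tau M(f)=P_\tau M(g)$.

By (14), $f(0)\ge\frac34\rho a(0)$ and $|g(0)|\le\frac14\rho a(0)$. Hence
$$\frac{M(f(0))-M(g(0))}{c}\ge\Big(\frac12-2e_\rho\Big)\rho^2a(0)^2>0$$
for small $\rho$. Finally, by (13), the coefficients (5) of $f$ and $g$ are bounded by $C\rho\,e^{-w(|k|)}(1+|k|T)^{-2}$, with $C$ independent of $\rho$. They lie in $B_{R,w}$ when $\rho$ is small. $\square$

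### 3.4. The criterion

**Theorem 3.5.** *Let $\varepsilon,R,\sigma,\tau>0$, and let $w$ be a weight. The implication*
$$F(x)=F(x')\ \Longrightarrow\ f_x=\pm f_{x'}$$
*holds for all $x,x'\in B_{R,w}$ if and only if $\tau\ge2\sigma$ or $J(w)=\infty$.*

*Proof.* Sufficiency follows from Lemmas 3.1 and 3.3. For necessity, apply Lemma 3.4 to $M_\varepsilon$. Since $M_\varepsilon$ is even, the resulting signals are not equal up to sign. $\square$

For sparse vectors, finitely many samples are enough. The dimension count below follows Sontag [12].

**Corollary 3.6.** *Let $\tau>0$ be arbitrary.*

1. *If $x,x'$ are finitely supported and $F(x)=F(x')$, then $x'=\pm x$.*
2. *For $s\ge1$ and almost every $(t_1,\dots,t_{2s+1})\in\mathbb R^{2s+1}$, the values $(P_\tau M_\varepsilon(f_x))(t_i)$ distinguish, up to sign, all vectors $x$ with at most $s$ nonzero entries.*

*Proof.* Theorem 3.5, with $w(t)=t$ and $R$ large, gives $f_x=\pm f_{x'}$. On $(-\sigma,\sigma)$ the function $\hat f_x$ equals the trigonometric polynomial $(\pi/\sigma)\sum x_ke^{-ikT\xi}$, which determines $x$. This proves the first assertion.

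For the second, fix one of the countably many pairs of supports of size $s$. Let $U\subset\mathbb R^{2s}$ be the open set of pairs $z=(x,x')$ on these supports with $x'\ne\pm x$. Put
$$\Phi(z,t)=\big(P_\tau(M_\varepsilon(f_x)-M_\varepsilon(f_{x'}))\big)(t).$$
As $M_\varepsilon'$ is bounded and Lipschitz, all $t$-derivatives of $\Phi$ are $C^1$ in $(z,t)$. By the first assertion, $\Phi(z,\cdot)$ is a nonzero entire function for each $z\in U$, so its zeros have finite order.

The set where $\Phi(z,t_i)=0$ for all $i$ is thus covered by the countably many sets
$$\big\{(z,t_1,\dots,t_{2s+1}):\ \partial_t^{\nu_i}\Phi(z,t_i)=0\ne\partial_t^{\nu_i+1}\Phi(z,t_i)\text{ for all }i\big\},\qquad\nu_i\ge0.$$
By the implicit function theorem, each is a $C^1$ manifold of dimension $2s$. Its projection to $\mathbb R^{2s+1}$ has measure zero. $\square$

**Remark 1.** These results bear on the model (3) in the following ways.

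- If the values $0.4$ and $0.2$ listed in [5, Section 4] are read as the widths of the two sinc kernels, then $\tau=2\sigma$. The operator tested there, before truncation, lies exactly at the threshold.
- Let $\tau\ge2\sigma$, $x^\dagger\in B_R$ and $\|y-F(x^\dagger)\|\le\delta$. By (9), every minimizer $x$ of (3) satisfies $\|f_x^2-f_{x^\dagger}^2\|_2\le4\delta\sqrt{R^2+\varepsilon^2}$.
- For $\tau<2\sigma$ and every $R>0$, some exact data give (3) two minimizers whose signals are not equal up to sign. No algorithm can decide between them.
- The weights $w(t)=t^\gamma$ with $0<\gamma<1$ leave the threshold at $2\sigma$. The weights $t$ and $t/\log(e+t)$ lower it to zero.

## 4. Other nonlinearities

In this section, we let $M$ be any locally bounded Borel function with $|M(u)|\le C|u|$ near $0$. Then $M(f)\in L^2\cap L^\infty$ for $f\in PW_\sigma$. Let $\kappa(M)$ be the infimum of the ratios $\tau/\sigma$ for which the filter loses no information, in the sense that
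$$P_\tau M(f)=P_\tau M(g)\ \Longrightarrow\ M(f)=M(g)\text{ a.e.}\qquad(f,g\in PW_\sigma).\tag{16}$$
By dilation, (16) depends only on the ratio. As in [2, 11], we use the fact that the signals are eventually small. Lemma 2.3 then makes the values of $M$ away from the origin irrelevant.

**Lemma 4.1.** *Suppose that $M=\psi\circ m$ near $0$, with $\psi$ monotone. Then $\kappa(M)\le d$, where*

- *$d=1$ if $m(u)=u$;*
- *$d=2$ if $m(u)=|u|$;*
- *$d=3$ if $m(u)=\max\{u,-cu\}$ with $c>0$.*

*Proof.* Let $f,g\in PW_\sigma$, not both zero, and put $\Delta=m(f)-m(g)$. In the three cases, let $Q$ be
$$f-g,\qquad(f-g)(f+g),\qquad(f-g)(f+cg)(g+cf),$$
respectively. The continuous function $\Delta$ can vanish only where $Q$ does. If $Q\equiv0$, then $f$ and $g$ are multiples of one nonzero element of $PW_\sigma$, and we redefine $Q$ to be that element. In that event $\Delta$ is a constant multiple of $|Q|$ between consecutive zeros of $Q$.

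In either event, $Q$ is a nonzero entire function of exponential type at most $d\sigma$, bounded on $\mathbb R$. On each interval free of zeros of $Q$, the function $\Delta$ is positive, negative or identically zero.

Choose $t_0$ so that, for $t\ge t_0$, both $f(t)$ and $g(t)$ lie in the neighborhood where $M=\psi\circ m$. As $\psi$ is monotone, $H=M(f)-M(g)$ can change sign on $[t_0,\infty)$ only at zeros of $Q$. If $P_\tau H=0$ and $H$ is not zero almost everywhere, Lemma 2.3 applied to $H(t_0+\cdot)$ and $Q(t_0+\cdot)$ gives $\tau\le d\sigma$. Thus (16) holds for every $\tau>d\sigma$. $\square$

All three bounds are attained. We write $u_\pm=\max\{\pm u,0\}$.

**Theorem 4.2.** *Let $M$ be a locally bounded Borel function which equals $M_0(u)=\alpha u_+^n+\beta u_-^n$ near $0$, where $n$ is a positive integer and $(\alpha,\beta)\ne(0,0)$. Then*
$$\kappa(M)=\begin{cases}1,&\alpha\beta\le0,\\2,&\alpha=\beta,\\3,&\alpha\beta>0,\ \alpha\ne\beta.\end{cases}$$
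*Moreover, $\kappa(M)=2$ for every locally bounded Borel $M$ which is even and $C^2$ near $0$, with $M(0)=0\neq M''(0)$.*

*Proof.* The upper bounds follow from Lemma 4.1, with $c=(\beta/\alpha)^{1/n}$ in the third case. The lower bound in the last assertion follows from Lemma 3.4.

Let $d$ be the value claimed for $M_0$. We first find real trigonometric polynomials $u,v$ of degree one such that $h=M_0(u)-M_0(v)$ is not identically zero, while its Fourier coefficients of index $|j|<d$ vanish.

*Case 1: $d=1$.* Choose $s=\pm1$ with $M_0(s)\ne0$, and take $u=s(1+\cos\theta)$, $v=s(1-\cos\theta)$. Then $h(\theta+\pi)=-h(\theta)$ and $h(0)\ne0$.

*Case 2: $d=2$.* Take $u=\cos\theta$, $v=\sin\theta$. Then $h(\theta+\pi/2)=-h(\theta)$ and $h(0)\ne0$.

*Case 3: $d=3$.* Take $u=\gamma+\cos\theta$, $v=\gamma-\cos\theta$. Then $h$ is even and $h(\theta+\pi)=-h(\theta)$, so only odd cosine harmonics occur. The first of them is proportional to
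$$I(\gamma)=\int_0^{2\pi}M_0(\gamma+\cos\theta)\cos\theta\,d\theta.$$
On the two half-axes $M_0$ is strictly monotone in opposite directions, so $I(1)I(-1)<0$. Choose $\gamma\in(-1,1)$ with $I(\gamma)=0$. If $h\equiv0$, then taking $\cos\theta=\gamma$ gives $M_0(2\gamma)=0$, so $\gamma=0$. Taking $\theta=0$ then gives $\alpha=\beta$, a contradiction.

Now let $\tau<d\sigma$. Choose $\eta\in(0,\sigma)$ so that $\omega=\sigma-\eta$ satisfies $d\omega-n\eta\ge\tau$, and put
$$a(t)=\rho\operatorname{sinc}^2(\eta t/2),\qquad f(t)=a(t)u(\omega t),\qquad g(t)=a(t)v(\omega t).$$
Then $f,g\in PW_\sigma$. For small $\rho>0$, homogeneity gives
$$M(f)-M(g)=a(t)^nh(\omega t),$$
which is continuous and not identically zero. The function $a^n$ has spectrum in $[-n\eta,n\eta]$. Approximating $h$ uniformly by its Fejér means, we see that the product has spectrum in $|\xi|\ge d\omega-n\eta$. Hence (16) fails. $\square$

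With $n=1$, the theorem gives the ratio $1$ for clipping, centered modulo folding and the half-wave rectifier. It gives $2$ for $|u|$, and $3$ for $|u|+\lambda u$ whenever $0<|\lambda|<1$. The signals constructed in the proof have summable coefficients (5), proportional to $\rho$. Restricting to $B_R$ therefore does not lower these ratios.

## 5. Conclusions

In this paper, we characterized uniqueness up to sign for the sampling operator (2) on the weighted balls (4). The filter must have twice the bandwidth of the signal unless $J(w)=\infty$, in which case any bandwidth will do. For nonlinearities that are one-sided powers of the same integer degree near the origin, we found the critical ratios $1$, $2$ and $3$.

Our uniqueness results for $\tau<2\sigma$ compare two signals from the same class, and they come without a stability estimate. We have not determined when a sparse $x^\dagger$ is the only solution of (3), up to sign, with $R=\|x^\dagger\|_1$ and a narrow filter. We also leave open the endpoint $\tau=3\sigma$ for the unbalanced rectifier.

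## References

[1] R. Alaifari, I. Daubechies, P. Grohs and G. Thakur, Reconstructing real-valued functions from unsigned coefficients with respect to wavelet and other frames, *J. Fourier Anal. Appl.*, 23 (2017), 1480–1494.

[2] E. Azar, S. Mulleti and Y. C. Eldar, Unlimited sampling beyond modulo, *Appl. Comput. Harmon. Anal.*, 74 (2025), 101715.

[3] T. G. Dvorkind, Y. C. Eldar and E. Matusiak, Nonlinear and nonideal sampling: Theory and methods, *IEEE Trans. Signal Process.*, 56 (2008), 5874–5890.

[4] A. Eremenko and D. Novikov, Oscillation of Fourier integrals with a spectral gap, *J. Math. Pures Appl.*, 83 (2004), 313–365; arXiv:math/0301060.

[5] D. Han, Z. Jia, Y. Song and D. Z. W. Wang, An efficient projection method for nonlinear inverse problems with sparsity constraints, *Inverse Probl. Imaging*, 10 (2016), 689–709.

[6] A. E. Ingham, A note on Fourier transforms, *J. London Math. Soc.*, 9 (1934), 29–32.

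[7] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, Cambridge, 1988.

[8] H. J. Landau and W. L. Miranker, The recovery of distorted band-limited signals, *J. Math. Anal. Appl.*, 2 (1961), 97–104.

[9] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, Providence, 1996.

[10] B. F. Logan, *Properties of High-Pass Signals*, doctoral thesis, Columbia University, 1965.

[11] E. Romanov and O. Ordentlich, Above the Nyquist rate, modulo folding does not hurt, *IEEE Signal Process. Lett.*, 26 (2019), 1167–1171.

[12] E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, *J. Nonlinear Sci.*, 12 (2002), 553–583.

[13] G. Teschke and C. Borries, Accelerated projected steepest descent method for nonlinear inverse problems with sparsity constraints, *Inverse Problems*, 26 (2010), 025007.

[14] G. Thakur, Reconstruction of bandlimited functions from unsigned samples, *J. Fourier Anal. Appl.*, 17 (2011), 720–732.
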